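\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Systems of BSDEs with Logarithmic Growth:\\ the Critical Integrability of the Terminal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} We consider $k$-dimensional BSDEs whose generator has the one-sided growth $\beta|y|\ln|y|+\gamma|z|\sqrt{\ln|z|}$. The generator is assumed to be continuous, of polynomial growth in $y$, subquadratic in $z$, and locally monotone with the logarithmic rates used by Bahlali and El Asri. We prove existence, uniqueness and stability for data in an explicit space $L^p(\log L)^\kappa$. Solutions are sought among processes whose supremum on each $[s,T]$, $s>0$, has a moment of order greater than one. For these classes of generators and solutions, no moment condition of smaller order is sufficient. When $\beta=0$ one has $\kappa=(p-1)/2$, and $p-1-\ln p=\gamma^2T/2$ for scalar equations. Systems have the same exponent until it reaches $2$, and the larger exponent $p=4e^{\gamma^2T/2-1}$ afterwards. An application to stochastic control is given.

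\medskip
\noindent AMS Classification subjects: 60H10, 93E20.

\noindent\emph{Keywords:} Backward stochastic differential equations, Systems, Logarithmic growth, Critical integrability, Stochastic control.

\section{Introduction}

This paper determines how integrable the terminal value of a backward stochastic differential equation (BSDE) with logarithmic growth has to be. The equation is
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T\varphi(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s,\qquad t\in[0,T],
\end{equation}
where $B$ is a $d$-dimensional Brownian motion and $Y$ takes its values in $\R^k$. Pardoux and Peng \cite{PP} solved it for Lipschitz generators. Here the component of $\varphi$ in the direction of $y$ may be as large as
\begin{equation}\label{g}
g(|y|,|z|):=\beta|y|L(|y|)+\gamma|z|\sqrt{L(|z|)},\qquad L(x):=\ln(e+x).
\end{equation}
The closest earlier results are the following.

\noindent\textbf{1)} Bahlali and El Asri \cite{BE} obtained existence and uniqueness for $k=1$ and $\beta=0$, under a two-sided growth bound and the local monotonicity condition (H.3) below. They need $\xi\in L^{\ln(CT+2)+2}$ with a large unspecified constant $C$. Bahlali, Kebiri, Khelfallah and Moussaoui \cite{BKKM} allowed $\beta>0$, again for $k=1$ and $\xi\in L^p$ with $p>2$ large enough.

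\noindent\textbf{2)} Fan, Hu and Tang \cite{FHT1,FHT2} treated a whole scale of superlinear growths for $k=1$. For \eqref{g} they prove existence for data in $L^p$, with $p$ strictly above a threshold. Uniqueness is obtained in \cite{FHT1} for generators which are convex or concave, or which are uniformly continuous in $z$ and monotone in $y$ in an extended sense. For scalar generators of linear growth, the critical space was found by Hu and Tang \cite{HT} and reached by Fan and Hu \cite{FH}.

\noindent\textbf{3)} Bahlali, Essaky and Hassani \cite{BEH}, continuing \cite{BEHP}, solved systems under (H.3) for data in weighted $L^p$ spaces, $p>1$. Their generator may be superlinear, but its component in the direction of $y$ has to grow at most linearly. This excludes \eqref{g}.

\medskip
Our purpose is to prove the theorem of \cite{BE} in every dimension and under the best possible moment condition. Let $p$ and $\kappa$ solve
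\[
p'=\beta p+\frac{\gamma^2p}{2m(p)},\qquad \kappa'=\frac{\gamma^2p}{4m(p)},\qquad p(0)=1,\quad\kappa(0)=0,
\]
where
\begin{equation}\label{m}
m(x)=x-1\quad\text{if }k=1,\qquad m(x)=\min(x-1,1)\quad\text{if }k\ge2 .
\end{equation}
For generators satisfying (H.2) and (H.3) below, we show that \eqref{bsde} is well posed, in the class of Definition \ref{def}, as soon as
\begin{equation}\label{cond}
\E\big[|\xi|^{p(T)}L(|\xi|)^{\kappa(T)}\big]<\infty .
\end{equation}
No convexity is needed. We also show that existence in that class can fail if the function in \eqref{cond} is replaced by any function of smaller order. In particular $\xi\in L^{p(T)}$ is not enough. The exponent $p(T)$ is below $2$ on short horizons. When $\beta=0$ it grows linearly with $T$ for scalar equations, and exponentially for systems.

To our knowledge, well-posedness of systems with the growth \eqref{g} and their critical exponent are new. For $k=1$, existence above a threshold is due to \cite{FHT1}. What we add there is the exact critical space, its optimality, and uniqueness under (H.3) down to that space.

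Test functions with a time dependent exponent come from \cite{BE,BKKM,FHT1}, and we absorb the free term into their argument as in \cite{FHT2}. The constant $\min(p-1,1)$ is familiar from the $L^p$ theory \cite{BDHPS}. Our estimate between two solutions follows the scheme of \cite{BEH,BE}, with an additional stopping time which makes any moment of order greater than one sufficient. The main new ingredients are a test function whose error is integrable up to the time where its exponent equals $1$, and a family of extremal solutions, which rotate when $k\ge2$ and $p\ge2$.

The plan is as follows. Section 2 contains the assumptions and Section 3 the main results. A priori estimates are established in Section 4. In Section 5 we compare two solutions and prove Theorems \ref{unique} and \ref{stability}. Section 6 is devoted to optimality, and Section 7 to a control problem.

\section{Assumptions and formulation of the problem}

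Let $(\F_t)_{t\le T}$ be the completed natural filtration of $B$ on $(\Omega,\F,\PP)$. The spaces $\R^k$ and $\R^{k\times d}$ carry their Euclidean norms. All processes are progressively measurable, and $\xi$ is $\F_T$-measurable.

Fix $\beta\ge0$, $\gamma>0$ and $p_0\ge1$. The value $p_0=1$ gives the weakest assumptions, and larger values give more integrable solutions. With $m$ as in \eqref{m}, define $p(t)$, $m_t$ and $\kappa(t)$ by
\begin{equation}\label{p}
\int_{p_0}^{p(t)}\frac{2m(x)\,dx}{x\,(2\beta m(x)+\gamma^2)}=t,\qquad m_t=m(p(t)),\qquad\kappa(t)=\int_0^t\frac{\gamma^2p(s)}{4m_s}\,ds .
\end{equation}
The first integral diverges at infinity. Hence $p$ is well defined, continuous and strictly increasing on $[0,T]$. It is $C^1$ on $(0,T]$, with $p'=\beta p+\gamma^2p/(2m_t)\ge2\kappa'$. In particular $0\le\kappa\le(p-1)/2$. Put
\[
F(t,x)=x^{p(t)}(\ln x)^{\kappa(t)}\quad(x\ge e),\qquad\Phi(t,x)=F(t,e+x)\quad(x\ge0).
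\]
The conditions on $\varphi$ below are required for almost every $(t,\omega)$.

\begin{enumerate}
\item[\textbf{(H.1)}] $\E\,\Phi(T,|\xi|)<\infty$.
\item[\textbf{(H.2)}]
\begin{enumerate}
\item[(i)] $\varphi$ is progressively measurable, and continuous in $(y,z)$.
\item[(ii)] There are processes $\eta,\zeta\ge0$ with $\E\big[\int_0^T\Phi(t,\eta_t)dt+\Phi\big(T,\int_0^T\zeta_tdt\big)\big]<\infty$ such that, for all $y,z$,
\[
\langle y,\varphi(t,y,z)\rangle\le(1+|y|)(\eta_t+\zeta_t)+|y|\,g(|y|,|z|).
\]
\item[(iii)] There are $\alpha>1$, $K,\mu>0$ and $\bar\eta\in L^1(\Omega\times[0,T];\R_+)$ such that, for all $y,z$,
\[
|\varphi(t,y,z)|^\alpha\le\bar\eta_t+K(|y|^\mu+|z|^2).
\]
\end{enumerate}
\item[\textbf{(H.3)}] There are $q',r,M_2>0$, a process $v\in L^{q'}(\Omega\times[0,T];\R_+)$ and numbers $1<A_N\le N^r$ with $A_N\to\infty$, such that for every integer $N\ge2$, on $\{v_t\le N\}$ and for $|y|,|y'|,|z|,|z'|\le N$,
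\[
\langle y-y',\varphi(t,y,z)-\varphi(t,y',z')\rangle\le M_2\Big(|y-y'|^2\ln A_N+|y-y'||z-z'|\sqrt{\ln A_N}+\frac{\ln A_N}{A_N}\Big).
\]
\end{enumerate}
The process $\eta$ is a free term of the kind used in \cite{BE}, and $\zeta$ is one of the kind used in \cite{FHT1}. We write
\begin{gather*}
\Theta(\xi)=\Phi(T,|\xi|)+\int_0^T\Phi(t,\eta_t)\,dt+\Phi\Big(T,\int_0^T\zeta_t\,dt\Big),\\
\rho_N(\varphi)=\E\int_0^T\sup_{|y|,|z|\le N}|\varphi(t,y,z)|\,dt .
\end{gather*}

\section{The main results}

\begin{definition}\label{def}
A \emph{solution on $[s,T]$} is a pair $(Y,Z)$ such that almost surely $Y$ is continuous, $\int_s^T(|Z_t|^2+|\varphi(t,Y_t,Z_t)|)dt<\infty$, and \eqref{bsde} holds on $[s,T]$. A solution on $[0,T]$ is \emph{admissible} if for every $s\in(0,T)$ there is $q>1$ with $\E\sup_{s\le t\le T}|Y_t|^q<\infty$.
\end{definition}

Thus every $L^q$ solution, $q>1$, is admissible.

\begin{theorem}\label{unique}
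Let $k,d\ge1$. Under \textbf{(H.1)}--\textbf{(H.3)}, equation \eqref{bsde} has exactly one admissible solution. There is a constant $C_0$, depending only on $\beta,\gamma,p_0,T$, such that
\begin{equation}\label{main}
\Phi(t,|Y_t|)\le C_0\,\E[\Theta(\xi)\,|\,\F_t],\qquad0\le t\le T .
\end{equation}
In particular $Y$ is of class (D). Moreover, for $0\le s<T$ and $1<q<p(s)$,
\begin{equation}\label{moments}
\|(Y,Z)\|_{s,q}^q:=\E\Big[\sup_{s\le t\le T}|Y_t|^q+\Big(\int_s^T|Z_t|^2dt\Big)^{q/2}\Big]<\infty .
\end{equation}
\end{theorem}

For stability we consider data $(\xi_n,\varphi_n)$ subject to two conditions.
\begin{enumerate}
\item[\textbf{(H.4)}] The $\varphi_n$ satisfy (H.2) with constants and processes independent of $n$, and $\rho_N(\varphi_n-\varphi)\to0$ for every $N$.
\item[\textbf{(H.5)}] $\xi_n\to\xi$ in probability, and the variables $\Phi(T,|\xi_n|)$ are uniformly integrable.
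\end{enumerate}

\begin{theorem}\label{stability}
Assume \textbf{(H.1)}--\textbf{(H.5)}, and that each $\varphi_n$ satisfies \textbf{(H.3)}, with no uniformity in $n$. Then the admissible solutions $(Y^n,Z^n)$ associated with $(\xi_n,\varphi_n)$ satisfy
\begin{equation}\label{conv}
\sup_{0\le t\le T}|Y^n_t-Y_t|+\int_0^T|Z^n_t-Z_t|^2dt\longrightarrow0\quad\text{in probability},
\end{equation}
and $\|(Y^n-Y,Z^n-Z)\|_{s,q}\to0$ whenever $1<q<p(s)$.
\end{theorem}

We call $\varphi$ a \emph{model generator} if it is deterministic, continuous in $(y,z)$, bounded in norm by $g(|y|,|z|)$, and satisfies (H.3) with $v=0$ and $A_N=N$. Such a generator satisfies (H.2) with $\eta=\zeta=0$.

\begin{theorem}\label{sharp}
Let $k,d\ge1$, $\beta\ge0$, $\gamma>0$ and $T>0$.
\begin{enumerate}
\item[(a)] Let $p_0=1$, and let $\Psi:\R_+\to\R_+$ be nondecreasing with $\Psi(x)/\Phi(T,x)\to0$ as $x\to\infty$. There are a model generator and a terminal value with $\E\Psi(|\xi|)<\infty$ for which \eqref{bsde} has no admissible solution.
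\item[(b)] Let $p_0>1$ and $1\le\bar p<p(T)$. There are a model generator and $\xi\in L^{\bar p}$ for which \eqref{bsde} has no solution with $\E\sup_{t\le T}|Y_t|^{p_0}<\infty$.
\end{enumerate}
\end{theorem}

This is optimality for the class of generators. A particular generator may of course require less.

\begin{remark}
For $\beta=0$ and $p_0=1$, formula \eqref{p} gives the critical space $L^p(\log L)^{(p-1)/2}$, where $p>1$ is determined by
\[
\begin{cases}
p-1-\ln p=\gamma^2T/2&\text{if $k=1$, or if $\gamma^2T/2\le1-\ln2$},\\
p=4\exp(\gamma^2T/2-1)&\text{if $k\ge2$ and $\gamma^2T/2\ge1-\ln2$}.
\end{cases}
\]
The critical exponent for square integrable solutions, which are those considered in \cite{BE}, is the value of $p(T)$ for $p_0=2$. This follows from Theorem \ref{unique} with $p_0\downarrow2$ and from Theorem \ref{sharp}(b). For systems it equals $2e^{(\beta+\gamma^2/2)T}$.
\end{remark}

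\begin{remark}
To recover Theorem 3.1 of \cite{BE}, take $k=1$, $\beta=0$ and $p_0=5/2<2+\ln2$. For large $C$ we have $\ln(Ct+2)+2>p(t)$ on $[0,T]$. Since $|z|\sqrt{|\ln|z||}\le1+|z|\sqrt{L(|z|)}$, the hypotheses of \cite{BE} imply ours, and \eqref{moments} holds with $s=0$ and $q=2$.
\end{remark}

\section{Proofs: a priori estimates}

The letter $C$ denotes constants which may change from line to line. For $t>0$ and $x\ge e$ set
\[
u=\ln x\ge1,\qquad\pi=p(t)+\frac{\kappa(t)}u,\qquad\Lambda=\beta u+\frac{\gamma^2}{2m_t}\Big(u+\frac12\ln u\Big).
\]
Then $p\le\pi\le2p(T)$. Differentiation gives $xF_{xx}/F_x=\pi-1-\kappa/(\pi u^2)$ and
\begin{equation}\label{deriv}
\partial_tF=p\Lambda F,\qquad xF_x=\pi F,\qquad p-1\le\frac{xF_{xx}}{F_x}\le(p-1)\Big(1+\frac1{2u}\Big).
\end{equation}
The error terms will be controlled by $\chi(t)=(1+1/m_t)\ln(e+1/m_t)\ge1$. Since $dt\le2\gamma^{-2}m(p)\,dp$,
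\begin{equation}\label{chi}
\int_0^T\chi(t)\,dt\le\frac2{\gamma^2}\int_1^{p(T)}(1+m(x))\ln\Big(e+\frac1{m(x)}\Big)dx<\infty,
\end{equation}
even when $p_0=1$.

\begin{lemma}\label{young}
For $x\ge e$, $u=\ln x$, $\lambda>0$ and $a\ge0$,
\[
\gamma a\sqrt{L(ax)}-\frac\lambda2a^2\le\frac{\gamma^2}{2\lambda}\Big(u+\frac12\ln u+2\ln\Big(1+\frac{2\gamma}\lambda\Big)\Big).
\]
\end{lemma}

\begin{proof}
We may suppose that the left side is positive. Put $c=2\gamma/\lambda$. Since $L(ax)\le u+\ln(1+a)$, we get $a^2\le c^2(u+a)$. Hence $a\le c^2+c\sqrt u$ and $1+a\le(1+c)^2\sqrt u$. The left side is at most $\gamma^2L(ax)/(2\lambda)$, and the claim follows.
\end{proof}

\begin{lemma}\label{estY}
Assume \textbf{(H.2)}(ii). Every solution on $[0,T]$ with $Y$ bounded satisfies \eqref{main}, with a constant depending only on $\beta,\gamma,p_0,T$.
\end{lemma}

\begin{proof}
Put $U=(e^2+|Y|^2)^{1/2}$, $V=Z^\top Y/U$ and $R_t=U_t+2\int_0^t\zeta_sds$. Then $|V|\le|Z|$ and
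\[
dR=\Big(2\zeta-\frac{\langle Y,\varphi\rangle}U+\frac{|Z|^2-|V|^2}{2U}\Big)dt+V\cdot dB .
\]
As $1+|Y|\le2U$, we have $2\zeta-\langle Y,\varphi\rangle/U\ge-2\eta-g(R,|Z|)$. By It\^o's formula and \eqref{deriv}, the drift of $F(t,R_t)$ is, for $t>0$, at least
\[
F\Big\{p\Lambda-\frac\pi R\big(2\eta+g(R,|Z|)\big)+\frac{\pi Q}{2R^2}\Big\},\qquad Q:=\frac RU(|Z|^2-|V|^2)+(p-1)|V|^2,
\]
where $u$, $\pi$ and $\Lambda$ are evaluated at $x=R$. We claim that
\[
Q\ge\lambda|Z|^2,\qquad\text{where}\quad\frac1\lambda:=\frac1{m_t}+\frac eR .
\]
If $k\ge2$, then clearly $Q\ge m_t|Z|^2$. If $k=1$, then $Q=(\vartheta R/U+(1-\vartheta)m_t)|Z|^2$ with $\vartheta=e^2/U^2$. By convexity of $x\mapsto1/x$, the reciprocal of this coefficient is at most $\vartheta U/R+1/m_t\le1/\lambda$. The claim follows.

Apply Lemma \ref{young} with $a=|Z|/R$. Since $L(R)\le u+1$, $1/\lambda\le1+1/m_t$ and $eu/R\le1$, we obtain
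\[
\frac{g(R,|Z|)}R-\frac Q{2R^2}\le\beta L(R)+\gamma a\sqrt{L(aR)}-\frac\lambda2a^2\le\Lambda+C\chi(t).
\]
Moreover $(\pi-p)\Lambda=\kappa\Lambda/u\le C\chi(t)$. Finally $F(t,x)/x$ is nondecreasing in $x$, so that $F(t,R)\eta/R\le F(t,R)+\Phi(t,\eta)$. The drift of $F(t,R_t)$ is therefore at least $-C_1\chi(t)F(t,R_t)-C_1\Phi(t,\eta_t)$ for some constant $C_1$. By \eqref{chi}, the process
\[
G_t=e^{C_1\int_0^t\chi}\,F(t,R_t)+C_1e^{C_1\int_0^T\chi}\int_0^t\Phi(s,\eta_s)\,ds
\]
is well defined and continuous on $[0,T]$, and it is a local submartingale on each $[s,T]$, $s>0$. As $Y$ is bounded, $\sup_tG_t$ is integrable. Hence $G_t\le\E[G_T|\F_t]$ for all $t\in[0,T]$. We conclude by using $e+|Y_t|\le2R_t$, $R_T\le3\max(e+|\xi|,e+\int_0^T\zeta_sds)$ and $F(t,3x)\le CF(t,x)$.
\end{proof}

\begin{lemma}\label{estZ}
Assume \textbf{(H.2)}(ii), and let a solution satisfy \eqref{main} with $\E\Theta(\xi)<\infty$. For $1<q<p(s)$, the norm $\|(Y,Z)\|_{s,q}$ is bounded in terms of $s,q,\beta,\gamma,p_0,T,C_0$ and an upper bound for $\E\Theta(\xi)$.
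\end{lemma}

\begin{proof}
Let $Y^*=\sup_{[s,T]}|Y|$. Doob's inequality gives $\PP(Y^*>x)\le C_0\E\Theta(\xi)\,x^{-p(s)}$. This bounds the moments of $Y^*$ of every order less than $p(s)$.

Lemma \ref{young} with $x=e+|y|$ and $\lambda=1/2$ gives $2|y|g(|y|,|z|)\le\frac12|z|^2+C(e+|y|)^2L(|y|)$. It\^o's formula for $|Y|^2$ then yields, for every stopping time $\tau\in[s,T]$,
\[
\frac12\int_s^\tau|Z|^2dt\le C(e+Y^*)^2L(Y^*)+\Big(\int_s^T(\eta+\zeta)dt\Big)^2+2\Big|\int_s^\tau\langle Y,Z\,dB\rangle\Big| .
\]
The first two terms on the right have bounded moments of order $q/2$. By the Burkholder--Davis--Gundy and Young inequalities, that moment of the last term is at most $\eps\E(\int_s^\tau|Z|^2dt)^{q/2}+C_\eps\E(Y^*)^q$. Take $\eps$ small, and let $\tau$ increase to $T$ along stopping times for which $\int_s^\tau|Z|^2dt$ is bounded.
\end{proof}

From now on $\alpha'=\alpha/(\alpha-1)$ and $\nu=\max(2,\mu,\alpha')$.

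\begin{lemma}\label{local}
Assume \textbf{(H.2)}(iii). Let $(Y,Z)$ be a solution on $[s,T]$, let $R\ge1$ be a constant, and let $\tau\in[s,T]$ be a stopping time such that $|Y_t|\le R$ for $s\le t<\tau$. Then
\[
\E\int_s^\tau\big(|Z_t|^2+|\varphi(t,Y_t,Z_t)|^\alpha\big)dt\le CR^\nu,
\]
where $C$ depends only on $T$ and the data of \textbf{(H.2)}(iii).
\end{lemma}

\begin{proof}
Before $\tau$ we have $2|Y||\varphi|\le|\varphi|^\alpha/(2K)+CR^{\alpha'}\le\frac12|Z|^2+C(\bar\eta+R^\nu)$. Also $|Y_\tau|^2-|Y_s|^2\le R^2$. It\^o's formula for $|Y|^2$ and localization give the bound on $Z$. The bound on $\varphi$ then follows from (H.2)(iii).
\end{proof}

\begin{lemma}\label{approx}
Under \textbf{(H.2)} there are bounded generators $\varphi_n$, globally Lipschitz in $(y,z)$, which satisfy \textbf{(H.4)} with the same $\beta,\gamma,\zeta$ and with $\eta+1$ in place of $\eta$.
\end{lemma}

\begin{proof}
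Let $\psi_n$ be smooth with values in $[0,1]$, equal to $1$ for $|(y,z)|\le n$ and to $0$ for $|(y,z)|\ge n+1$. Let $j_\eps$ be a smooth probability density supported in the ball of radius $\eps\le1$. Set
\[
\varphi_n(t,y,z)=\ind_{\{\eta_t+\zeta_t+\bar\eta_t\le n\}}\,\psi_n(y,z)\,\big(\varphi(t,\cdot)*j_{\eps_n}\big)(y,z).
\]
Where the indicator equals one, and on the ball of radius $n+2$, $\varphi$ is bounded and the right side of (H.2)(ii) is Lipschitz, both with deterministic constants. So $\varphi_n$ is bounded and Lipschitz, and it satisfies (H.2)(ii) up to an additive error $C_n\eps_n$. Choose $\eps_n\le\min(1/n,1/C_n)$. By Jensen's inequality, (H.2)(iii) holds with $K$ and $\bar\eta$ enlarged independently of $n$. Continuity and dominated convergence give $\rho_N(\varphi_n-\varphi)\to0$.
\end{proof}

\section{Estimate between two solutions}

Given solutions $(Y^n,Z^n)$ with data $(\xi_n,\varphi_n)$, we write
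\[
\bar Y=Y^n-Y^j,\qquad\bar Z=Z^n-Z^j,\qquad\bar\varphi_t=\varphi_n(t,Y^n_t,Z^n_t)-\varphi_j(t,Y^j_t,Z^j_t).
\]

\begin{lemma}\label{key}
Let $\varphi$ satisfy \textbf{(H.2)} and \textbf{(H.3)}, assume \textbf{(H.4)}, and let $\xi_n$ converge in probability. Let $(Y^n,Z^n)$ be solutions on $[s,T]$ with $\sup_n\E\sup_{[s,T]}|Y^n|^q<\infty$ for some $q>1$. Then, for $1<b<\min(q,2)$,
\[
\lim_{n,j\to\infty}\E\sup_{s\le t\le T}|\bar Y_t|^b=0 .
\]
\end{lemma}

\begin{proof}
Put
\[
q_0=\min(2,q'),\quad\eps=\frac{q_0}{\alpha'(\nu+2)}<1,\quad\theta=\min\Big(\frac12,\frac{\eps\min(1,q-b)}r\Big),\quad c=b\Big(M_2+\frac{M_2^2}{2(b-1)}\Big),
\]
and fix $\delta>0$ with $c\delta<\theta$. Let $s\le S<T'\le T$ with $T'-S\le\delta$, and suppose that $\E|\bar Y_{T'}|^b\to0$. We shall prove that $\E\sup_{[S,T']}|\bar Y|^b\to0$. The supposition holds for $T'=T$, and $\delta$ does not depend on $T'$, so the lemma follows in finitely many steps.

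For $N\ge2$ set $A=A_N$, $R=N^\eps$, $\Delta=|\bar Y|^2+1/A$ and
\[
\tau=\inf\{t\ge S:|Y^n_t|\vee|Y^j_t|\ge R\}\wedge T' .
\]
The moment bound gives
\begin{equation}\label{exit}
\PP(\tau<T')\le CR^{-q},\qquad\E\Delta_\tau^{b/2}\le A^{-1/2}+\E|\bar Y_{T'}|^b+CR^{b-q}.
\end{equation}
Let $\mathcal B=\{|Z^n|\vee|Z^j|\vee v>N\}$ and
\[
D_t=\sum_{i=n,j}\Big(\sup_{|y|,|z|\le N}|(\varphi_i-\varphi)(t,y,z)|+|\varphi_i(t,Y^i_t,Z^i_t)|\ind_{\mathcal B}\Big).
\]
Lemma \ref{local} and Markov's inequality give $\E\int_S^\tau\ind_{\mathcal B}\,dt\le CR^\nu N^{-q_0}$. Write $\rho=\rho_N(\varphi_n-\varphi)+\rho_N(\varphi_j-\varphi)$. By H\"older's inequality and Lemma \ref{local},
\begin{equation}\label{error}
R\,\E\int_S^\tau D_t\,dt\le R\rho+CR^{\nu+1}N^{-q_0/\alpha'}=R\rho+CR^{-1}.
\end{equation}
Since $R\le N$, (H.3) applies on $[S,\tau)$ outside $\mathcal B$. With Young's inequality we get, on the whole of $[S,\tau)$,
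\[
\langle\bar Y,\bar\varphi\rangle\le\frac cb\,\Delta\ln A+\frac{b-1}2|\bar Z|^2+|\bar Y|D .
\]
There $\Delta^{(b-1)/2}\le3R$, so the drift of $\Delta^{b/2}$ satisfies
\[
b\Delta^{\frac b2-1}\Big(-\langle\bar Y,\bar\varphi\rangle+\frac12|\bar Z|^2-\frac{2-b}{2\Delta}|\bar Z^\top\bar Y|^2\Big)\ge-c\,\Delta^{b/2}\ln A-6RD .
\]
Apply It\^o's formula to $A^{c(t-S)}\Delta_t^{b/2}$ up to time $\tau$. The stochastic integral is a martingale by Lemma \ref{local}. Hence
\[
|\bar Y_{t\wedge\tau}|^b\le A^{c\delta}\,\E\Big[\Delta_\tau^{b/2}+6R\int_S^\tau D_l\,dl\,\Big|\,\F_t\Big],\qquad S\le t\le T'.
\]
Because $A\le N^r$, we have $A^{-1/2}+R^{-1}+R^{b-q}\le3A^{-\theta}$. Doob's inequality, \eqref{exit} and \eqref{error} now give, for $x>0$,
\[
\limsup_{n,j\to\infty}\PP\Big(\sup_{[S,T']}|\bar Y|>x\Big)\le CN^{-\eps q}+Cx^{-b}A_N^{c\delta-\theta},
\]
with $C$ independent of $N$. The right side tends to zero as $N\to\infty$. Thus $\sup_{[S,T']}|\bar Y|\to0$ in probability, and also in $L^b$, since it is bounded in $L^q$.
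\end{proof}

Applying the lemma to a sequence which alternates between two solutions, we obtain the following statement, for every $s\in[0,T)$.
\begin{enumerate}
\item[\textbf{(U)}] Under (H.2) and (H.3), two solutions on $[s,T]$ with the same data coincide if each satisfies $\E\sup_{[s,T]}|Y|^q<\infty$ for some $q>1$.
\end{enumerate}
Indeed the processes $Y$ agree, and hence so do their martingale parts.

When $p_0=1$, Lemma \ref{estZ} gives no moment on the whole of $[0,T]$. The next lemma reaches the time $0$.

\begin{lemma}\label{limit}
Assume \textbf{(H.1)}--\textbf{(H.5)}, and define $\Theta$ with the processes of \textbf{(H.4)}. Let $(Y^n,Z^n)$ be solutions on $[0,T]$ with data $(\xi_n,\varphi_n)$ such that
\[
\Phi(t,|Y^n_t|)\le\M^n_t:=C_0\E[\Theta(\xi_n)|\F_t].
\]
Then they converge, in the sense of \eqref{conv}, to an admissible solution of \eqref{bsde} which satisfies \eqref{main}.
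\end{lemma}

\begin{proof}
By Lemma \ref{estZ}, Lemma \ref{key} applies on every $[s,T]$ with $s>0$. Put $\M=\M^n+\M^j$ and $\tau=\inf\{t:\M_t\ge R\}\wedge T$, where $R>1+2\sup_n\M^n_0$. Then $|Y^n|+|Y^j|\le\M\le R$ on $[0,\tau]$, and $\PP(\tau<T)\le C/R$. By Lemma \ref{local}, for $t\le s$,
\[
|\bar Y_{t\wedge\tau}|\le\E\Big[|\bar Y_{s\wedge\tau}|+\int_0^{s\wedge\tau}|\bar\varphi_l|\,dl\,\Big|\,\F_t\Big].
\]
Doob's inequality, optional stopping for $\M$ and H\"older's inequality give
\[
x\,\PP\Big(\sup_{t\le s\wedge\tau}|\bar Y_t|>x\Big)\le\E|\bar Y_s|+\E[\M_T\ind_{\{\tau<T\}}]+CR^\nu s^{1/\alpha'}.
\]
By (H.5), the middle term tends to zero as $R\to\infty$, uniformly in $n,j$. Use Lemma \ref{key} on $[s,T]$, and let successively $n,j\to\infty$, $s\to0$ and $R\to\infty$. We find that $\sup_{[0,T]}|\bar Y|\to0$ in probability.

For fixed $R$, It\^o's formula, Lemma \ref{local} and bounded convergence then give
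\[
\E\int_0^\tau|\bar Z|^2dt\le\E|\bar Y_\tau|^2+CR^\nu\Big(\E\sup_{t\le\tau}|\bar Y_t|^{\alpha'}\Big)^{1/\alpha'}\longrightarrow0 .
\]
Since $\PP(\tau<T)\le C/R$, the sequence is Cauchy for the convergence \eqref{conv}. Let $(Y,Z)$ be its limit.

Along a subsequence, almost surely, the convergence in \eqref{conv} holds and, for every $N$, $\sup_{|y|,|z|\le N}|\varphi_n-\varphi|\to0$ in $L^1(0,T)$. For such $\omega$, the functions $\varphi_n(\cdot,Y^n,Z^n)$ converge to $\varphi(\cdot,Y,Z)$ in Lebesgue measure. They are bounded in $L^\alpha(0,T)$ by (H.2)(iii), so they converge in $L^1(0,T)$. The stochastic integrals converge uniformly in probability. Hence $(Y,Z)$ solves \eqref{bsde}. Finally $\Theta(\xi_n)\to\Theta(\xi)$ in $L^1$. This gives \eqref{main}, and admissibility follows from Doob's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Take $\varphi_n$ from Lemma \ref{approx} and $\xi_n=\xi\ind_{\{|\xi|\le n\}}$. By \cite{PP} the corresponding equations have square integrable solutions, and $Y^n$ is bounded because $\xi_n$ and $\varphi_n$ are. Lemmas \ref{estY} and \ref{limit} provide an admissible solution. It satisfies \eqref{main}, since $\Phi(t,\eta_t+1)\le C\Phi(t,\eta_t)$. Lemma \ref{estZ} gives \eqref{moments}. By (U), two admissible solutions agree on each $[s,T]$ with $s>0$, and hence on $[0,T]$ by continuity.
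\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
By Theorem \ref{unique}, Lemma \ref{limit} applies, and by uniqueness the limit is $(Y,Z)$. For $q<q_1<p(s)$, Lemma \ref{estZ} bounds $\|(Y^n,Z^n)\|_{s,q_1}$ uniformly in $n$. Together with \eqref{conv} this gives convergence for $\|\cdot\|_{s,q}$.
\end{proof}

\section{Optimality of the integrability condition}

We construct solutions for which the inequalities of Lemma \ref{estY} can be reversed. Their noise is radial when $k=1$ or $p(t)<2$, and tangential otherwise.

Let $\mathbf i$ be the first basis vector of $\R^k$, $W$ the first component of $B$, and $z^1$ the first column of $z$. If $k\ge2$, let $J$ be the rotation by a right angle in the first two coordinates, which fixes the other coordinates. Put $O_t=J$ if $k\ge2$ and $p(t)\ge2$, and $O_t=I$ otherwise. Define
\[
\varphi^*(t,y,z)=\beta L(|y|)\,y+\gamma\sqrt{L(|z|)}\,O_t^{-1}z^1 .
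\]
For $|y|,|z|\le N$, its Lipschitz constants in $y$ and $z$ are at most $\beta(L(N)+1)$ and $\gamma(\sqrt{L(N)}+1)$. So $\varphi^*$ is a model generator.

For $n\ge0$ let $\ell_n$ solve $\ell_n'=-\beta\ell_nL(\ell_n)$ with $\ell_n(T)=e+n$. It exists on $[0,T]$ because $\int^\infty dx/(xL(x))=\infty$. It is nonincreasing, and $\ell_{n+1}>\ell_n$.

Fix $n\ge1$, $s\in(0,T)$ and an $\F_s$-measurable variable $x>\ell_{n-1}(s)$ with $\E F(s,x)<\infty$. Starting from $X_s=x\mathbf i$, solve the forward equation
\begin{equation}\label{forward}
\begin{gathered}
dX_t=-\Gamma_tX_t\,dt+a_tO_tX_t\,dW_t,\\
a_t=\frac{\gamma\sqrt{\ln|X_t|}}{m_t},\qquad\Gamma_t=\beta L(|X_t|)+\gamma a_t\sqrt{L(a_t|X_t|)},
\end{gathered}
\end{equation}
up to $\sigma=\inf\{t\in[s,T]:|X_t|=\ell_{n-1}(t)\}$, with $\inf\emptyset=\infty$. The coefficients are locally Lipschitz outside the closed unit ball, uniformly in $t\in[s,T]$. For $t\ge\sigma$ put $X_t=\ell_{n-1}(t)X_\sigma/|X_\sigma|$. Let $Z_t$ have first column $a_tO_tX_t\ind_{\{t<\sigma\}}$ and all other columns zero. Then, both before and after $\sigma$,
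\[
dX_t=-\varphi^*(t,X_t,Z_t)\,dt+Z_t\,dB_t,\qquad|X_t|\ge\ell_{n-1}(t).
\]

\begin{lemma}\label{extremal}
\emph{(i)} The process $X$ does not explode on $[s,T]$. There is a constant $C$, independent of $n,s,x$, such that with $\mathcal K=C\big(\E F(s,x)+F(T,\ell_n(0))\big)$,
\[
\E F(T,|X_T|)\le\mathcal K,\qquad\PP\Big(\sup_{s\le t\le T}F(t,|X_t|)>w\Big)\le\frac{\mathcal K}w\quad(w>0).
\]
\emph{(ii)} Let $p_0=1$ and $x=\ell_n(s)$. For fixed $n$ and $s'\in(0,T)$ with $p(s')<2$, we have $\PP(\sigma>s')\to0$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
(i) Put $R=|X|$ and $u=\ln R$, and work before $\sigma$ and before a possible explosion. If $O_t=I$, then $dR=-\Gamma R\,dt+aR\,dW$ and $m_t=p-1$. If $O_t=J$, then $\langle X,JX\rangle=0$, because $X$ stays in the plane of the first two coordinates. In this case $dR=(a^2/2-\Gamma)R\,dt$ and $m_t=1$. The drift of $F(t,R_t)$ is therefore
\[
F\Big\{p\Lambda-\pi\Big(\Gamma-\frac\lambda2a^2\Big)\Big\},
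\]
with $\lambda=RF_{xx}/F_x$ in the first case and $\lambda=1$ in the second. In both cases \eqref{deriv} gives
\begin{equation}\label{upper}
\frac\lambda2a^2\le\frac{\gamma^2}{2m_t}\Big(u+\frac12\Big).
\end{equation}
Since $m_t\le p(T)$, we have $L(aR)\ge(u+\ln a)^+\ge(u+D)^+$ with $D=\frac12\ln u+\ln(\gamma/p(T))$. The inequality $\sqrt{(1+w)^+}\ge1+w/2-w^2/2$ holds for all real $w$, and $D^2/u$ is bounded for $u\ge1$. Hence
\[
\sqrt{uL(aR)}\ge u+\frac D2-\frac{D^2}{2u}\ge u+\frac14\ln u-C .
\]
Thus $\Gamma\ge\beta u+\gamma^2m_t^{-1}(u+\frac14\ln u-C)$. With \eqref{upper} this gives $\Gamma-\lambda a^2/2\ge\Lambda-C/m_t$. As $p\le\pi\le2p(T)$ and $\Lambda\ge0$, the drift of $F(t,R_t)$ is at most $C\chi(t)F$.

It follows that $e^{-C\int_s^t\chi}F(t,R_t)$, stopped at $\sigma$, is a positive local supermartingale up to the explosion time. Its maximal inequality excludes explosion. Moreover
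\[
F(t,|X_t|)\le F(t\wedge\sigma,R_{t\wedge\sigma})+F(T,\ell_n(0)).
\]
By \eqref{chi}, $F(t,|X_t|)$ is thus dominated by a continuous positive supermartingale of mean at most $\mathcal K$. Both bounds follow.

(ii) Before $s'\wedge\sigma$ we have $du=-(\Gamma+a^2/2)dt+a\,dW$, with $u\ge1$ and $a^2\ge\gamma^2/m_t^2$. So $u_{t\wedge\sigma}+\int_s^{t\wedge\sigma}\gamma^2/(2m_l^2)\,dl$ is a positive supermartingale on $[s,s']$, and
\[
\PP(\sigma>s')\int_s^{s'}\frac{\gamma^2\,dt}{2m_t^2}\le\ln\ell_n(0).
\]
It remains to note that, by \eqref{p},
\[
\int_0^{s'}\frac{dt}{m_t^2}=\int_1^{p(s')}\frac{2\,dw}{w(w-1)(2\beta(w-1)+\gamma^2)}=\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) We glue the above processes into a solution on $(0,T]$ which tends to infinity as $t\downarrow0$.

\emph{Step 1: choice of the pieces.} For $x=\ell_n(s)$, the constant $\mathcal K$ is bounded by some $K_n\ge1$ independent of $s$. For every $\eps>0$ we have $\Psi\le\eps F(T,\cdot)+C_\eps$ on $[e,\infty)$. Hence, for any event $E$,
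\[
\E[\Psi(|X_T|)\ind_E]\le\eps K_n+C_\eps\PP(E).
\]
Fix $t_0\in(0,T)$ with $p(t_0)<2$. Write $(X^n,Z^n,\sigma_n)$ for the objects constructed above with index $n$, $s=t_n$ and $x=\ell_n(t_n)$, and put $E_n=\{\sigma_n>t_{n-1}\}\in\F_{t_{n-1}}$. By Lemma \ref{extremal}(ii) we can choose $t_n\in(0,t_{n-1}/2)$ inductively so that
\begin{equation}\label{choice}
\PP(E_n)\le(2K_n)^{-n},\qquad\E[\Psi(|X^n_T|)\ind_{E_n}]\le2^{-n}.
\end{equation}
Also put $X^0_t=\ell_0(t)\mathbf i$ and $Z^0=0$ on $[t_0,T]$, and $E_0=\Omega$. Up to time $t_0$ we have $O_t=I$, so $X^n$ remains a positive multiple of $\mathbf i$. Therefore
\begin{equation}\label{match}
X^n_{t_{n-1}}=\ell_{n-1}(t_{n-1})\mathbf i=X^{n-1}_{t_{n-1}}\quad\text{outside }E_n .
\end{equation}

\emph{Step 2: gluing.} By the Borel--Cantelli lemma, $\NN=\sup\{n\ge0:E_n\text{ occurs}\}$ is almost surely finite. The variable $n\vee\NN$ depends only on the events $E_j$ with $j>n$, so it is $\F_{t_n}$-measurable. Define
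\[
(Y,Z)=(X^{n\vee\NN},Z^{n\vee\NN})\ \text{ on }[t_n,t_{n-1}),\ n\ge1,\qquad(Y,Z)=(X^\NN,Z^\NN)\ \text{ on }[t_0,T].
\]
This pair is adapted. At $t_{n-1}$ the index changes only if $\NN<n$, and then \eqref{match} applies. So $Y$ is continuous on $(0,T]$, and $(Y,Z)$ is a solution on every $[t_j,T]$ with generator $\varphi^*$ and terminal value $\xi:=X^\NN_T$. By \eqref{choice}, $\E\Psi(|\xi|)\le\Psi(e)+1$. On $[t_n,t_{n-1})$ we have $|Y|\ge\ell_{n-1}\ge n$. Hence
\begin{equation}\label{blow}
\lim_{t\downarrow0}|Y_t|=\infty\quad\text{almost surely}.
\end{equation}

\emph{Step 3: integrability away from $0$.} Fix $j$ and $1<q<q_1<p(t_j)$. Put $S_n=\sup_{t_n\vee t_j\le t\le T}|X^n_t|$. For $n\ge1$, Lemma \ref{extremal}(i) gives $\PP(S_n>w)\le K_nw^{-p(t_j)}$. So $\|S_n\|_{L^{q_1}}\le CK_n$, with $C$ independent of $n$. By H\"older's inequality and \eqref{choice},
\[
\|S_n\ind_{E_n}\|_{L^q}\le CK_n(2K_n)^{-n(1/q-1/q_1)},
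\]
which is summable in $n$. Since $\sup_{[t_j,T]}|Y|\le\sum_{n\le j}S_n+\sum_{n>j}S_n\ind_{E_n}$, this supremum belongs to $L^q$.

By (U), an admissible solution with data $(\xi,\varphi^*)$ would coincide with $Y$ on every $[t_j,T]$. By \eqref{blow} it could not be continuous at $0$. This proves (a).

(b) Choose $\tilde p_0\in(1,p_0)$ so close to $p_0$ that the corresponding function $\tilde p$ satisfies $\tilde p(T)>\bar p$. Then choose $s\in(0,T)$ with $\tilde p(s)<p_0$. Carry out the construction of this section with $\tilde p_0$ in place of $p_0$, and denote the test function by $\tilde F$. Since $\F_s$ has no atoms, there is an $\F_s$-measurable $x>\ell_0(s)$ with $\E\tilde F(s,x)<\infty$ and $\E x^{p_0}=\infty$. Take $n=1$ and $\xi=X_T$. By Lemma \ref{extremal}(i), $\xi\in L^{\bar p}$ and $\sup_{[s,T]}|X|\in L^q$ for $q<\tilde p(s)$. By (U), a solution with $\E\sup|Y|^{p_0}<\infty$ would satisfy $|Y_s|=x$, which is impossible.
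\end{proof}

\section{Application to stochastic control}

We use the weak formulation, as in \cite{HL,BE}. Let $\mathbb A$ be a compact metric space and $\mathcal U$ the set of $\mathbb A$-valued processes. Let $f(t,a)\in\R^d$ and $h(t,a)\in\R$ be progressively measurable for each $a$, and continuous in $a$. For a controlled diffusion, $f$ is the drift multiplied by the inverse of the diffusion matrix. For $u\in\mathcal U$ and a real terminal cost $\xi$, put
\[
\mathcal E^u=\exp\Big(\int_0^Tf(t,u_t)\cdot dB_t-\frac12\int_0^T|f(t,u_t)|^2dt\Big),\qquad\mathcal J(u)=\E\Big[\mathcal E^u\Big(\xi+\int_0^Th(t,u_t)dt\Big)\Big].
\]
The Hamiltonian is $H(t,z,a)=z\cdot f(t,a)+h(t,a)$, and $H^*=\min_aH$. Write $\bar f_t=\max_a|f(t,a)|$ and $\bar h_t=\max_a|h(t,a)|$.

\begin{theorem}
Suppose that, for some $\bar p>1$ and $c>0$ with $2c(\bar p-1-\ln\bar p)>\bar p\,T$,
\[
\E\Big[|\xi|^{\bar p}+\int_0^T\big(\bar h_t^{\bar p}+e^{c\bar f_t^2}\big)dt\Big]<\infty .
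\]
Then $\E\mathcal E^u=1$ and $\mathcal J(u)$ is finite for every $u\in\mathcal U$. The BSDE with data $(\xi,H^*)$ has a unique admissible solution, and there is $u^*\in\mathcal U$ such that $Y_0=\mathcal J(u^*)=\min_{\mathcal U}\mathcal J$.
\end{theorem}

\begin{proof}
Choose $p_1\in(1,\bar p)$ with $2c(p_1-1-\ln p_1)>p_1T$. Take $k=1$, $\beta=0$, $p_0=1$ and $\gamma^2=2(p_1-1-\ln p_1)/T$. Then $p(T)=p_1<c\gamma^2$. Fix $p_2$ with $p_1<p_2<\min(\bar p,c\gamma^2)$. Distinguishing whether or not $|z|$ exceeds $e^{\bar f^2/\gamma^2}$, we get
\[
\bar h+\bar f|z|\le\eta+\gamma|z|\sqrt{L(|z|)},\qquad\eta:=\bar h+\bar fe^{\bar f^2/\gamma^2}\in L^{p_2}(\Omega\times[0,T]).
\]
Consider the generators $\varphi(t,z)$ which are $\bar f_t$-Lipschitz in $z$ and satisfy $|\varphi(t,0)|\le\bar h_t$. They all satisfy (H.2) with common data, where (iii) follows from Young's inequality for $1<\alpha<\min(\bar p,2)$. They satisfy (H.3) with $v=e^{\bar f^2}$ and $A_N=N$. This applies to $H^*$, to $H(t,z,u_t)$, and to the generators obtained from these by replacing $f$ with $f\ind_{\{\bar f\le n\}}$. Denote the solutions by $Y$, $Y^u$, $Y^n$ and $Y^{u,n}$ respectively, and the truncated densities by $\mathcal E^{u,n}$.

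The truncated generators are uniformly Lipschitz, so their admissible solutions are the classical $L^{p_2}$ solutions \cite{BDHPS}. Girsanov's theorem and $H^*\le H$ give
\[
Y^n_0\le Y^{u,n}_0=\E\Big[\mathcal E^{u,n}\Big(\xi+\int_0^Th(t,u_t)dt\Big)\Big].
\]
Apply this identity and \eqref{main} with $h=0$ and an arbitrary terminal value in the unit ball of $L^{p_2}$. It follows that $(\mathcal E^{u,n})_n$ is bounded in the dual of $L^{p_2}$. It converges to $\mathcal E^u$ in probability, and hence weakly in that space. So $\E\mathcal E^u=1$, $\mathcal J(u)$ is finite, and Theorem \ref{stability} gives $Y_0\le Y^u_0=\mathcal J(u)$.

By measurable selection \cite{Be}, there is $u^*\in\mathcal U$ with $H(t,Z_t,u^*_t)=H^*(t,Z_t)$. Uniqueness gives $Y=Y^{u^*}$, so $Y_0=\mathcal J(u^*)$.
\end{proof}

\end{document}
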